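# Turning points and the number of rules of a disturbed fuzzy system

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rules a disturbed fuzzy system needs to approximate a real analytic function and its first $\nu$ derivatives within $\varepsilon$. Inference is by product, and at most two fuzzy sets per input overlap. The centres, the membership shapes and the degrees of the disturbance polynomials are free. For one input, a single non-degenerate turning point fixes the order of the rule count: it is $\varepsilon^{-1/3}$ for $\nu=1$, $\varepsilon^{-1/3}\log(1/\varepsilon)$ for $\nu=2$, and $\varepsilon^{-\nu/(2\nu+2)}$ for $\nu\ge3$. More generally, matching upper and lower bounds are proved for every analytic function on a box, in any dimension, when $\nu\le11$. They extend to larger $\nu$ outside an explicit family with very flat critical points, on which the formula can fail. For the Mackey–Glass vector field with three derivatives, the order is $\varepsilon^{-3/8}$.

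## 1. Introduction

A Taylor predictor for a time-series needs the derivatives of the underlying function as well as its values. Salgado and Azevedo Perdicoúlis (2022) store both in one rule base, the disturbed fuzzy system (DFS). Its output $g(x,h)$ is rational in a disturbance $h$, and its derivatives in $h$ at $h=0$ stand for those of the target $f$. Their Theorem 2 bounds the error by a multiple of the mesh size, which corresponds to $O(\varepsilon^{-n})$ rules for $n$ inputs. That estimate makes no use of the denominators or of the shapes of the fuzzy sets (Fsets).

Ordinary fuzzy systems can also approximate derivatives (Kreinovich et al., 2000). With triangular Fsets they have second-order accuracy (Zeng and Singh, 1996), and applying this to each derivative gives $O(\varepsilon^{-n/2})$ rules. When the shapes are free, a monotone function can be absorbed into the Fsets, an idea found in Bauer et al. (1995). Accordingly, the necessary conditions of Ying and Chen (1997) and Sun et al. (2011) count extrema. For a fixed piecewise monotone target, that count stays bounded as $\varepsilon\to0$.

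The closest work in approximation theory concerns linear/linear rational splines, which have third-order accuracy for functions without critical points (Oja, 1997; Ideon and Oja, 2010). Hallik and Oja (2015) show that the rate of a particular spline of this kind, combined with quadratic pieces, depends on how the derivative behaves near its zeros. The construction below borrows linear-fractional interpolation from this theory.

This paper finds the least possible order of the number of rules for an individual analytic target. For one input, the monotone case gives the exponent $1/3$ that rational splines suggest, unless $f$ solves a Riccati equation with constant coefficients. The main result concerns targets that turn, as oscillating time-series do. One non-degenerate extremum lowers the best accuracy of $N$ rules to order $(\log N/N)^3$ for $\nu=2$ and $N^{-2-2/\nu}$ for $\nu\ge3$, whatever the centres, shapes and polynomials. The reason is that a turning point at distance $y$ forces a pole near $h=-y$, which the $\nu$th derivative amplifies by $y^{-\nu-1}$. For $\nu\ge2$, a target whose critical points are all degenerate is cheaper. With several inputs, the costs of the individual inputs multiply. The bounds match except in a range of very flat critical points, which is empty for $\nu\le11$.

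Section 2 defines the DFS and its rule count. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and treats several inputs. Section 5 gives examples, and Section 6 concludes.

## 2. The disturbed fuzzy system

Let $U\subset\mathbb R^n$ be a product of compact intervals, let $f$ be real analytic on a neighbourhood of $U$, and fix $\nu\ge1$. Throughout, $\varepsilon$ is small. Implied constants may depend on $f$, $U$ and $\nu$, but never on $\varepsilon$ or on the system.

**Definition 1 (Partition).** A partition of $[a,b]$ consists of centres $a=\bar x_1<\dots<\bar x_m=b$ and Fsets $A_j:[a,b]\to[0,1]$ with positive sum. Each $A_j$ equals $1$ at $\bar x_j$ and vanishes for $x\le\bar x_{j-1}$ and for $x\ge\bar x_{j+1}$. The intervals between consecutive centres are the *cells*. The partition is *regular* if each $A_j$ is continuous and is monotone on either side of its centre.

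**Definition 2 (DFS).** Give input $i$ a partition with $N_i$ Fsets. For each of the $N=\prod_iN_i$ rules $j=(j_1,\dots,j_n)$, let $A_j(x)=\prod_iA_{i,j_i}(x_i)$, and let $P_j,Q_j$ be real polynomials of any degree with $Q_j(0)=1$. The DFS is
$$g(x,h)=\frac{\sum_jA_j(x)Q_j(h)P_j(h)}{\sum_jA_j(x)Q_j(h)}.\tag{1}$$

**Definition 3 (Accuracy).** The DFS has accuracy $\varepsilon$ if
$$\sum_{|\boldsymbol\alpha|\le\nu}\frac1{\boldsymbol\alpha!}\left|\partial^{\boldsymbol\alpha}f(x)-\partial_h^{\boldsymbol\alpha}g(x,0)\right|\le\varepsilon\qquad(x\in U).$$
The least number of rules of such a DFS is $N_\nu(f,\varepsilon)$.

**Remark 1.** Equation (1) is the system of Definition 8 in Salgado and Azevedo Perdicoúlis (2022). Derivatives are taken in $h$, as in their proofs and their algorithm. All lower bounds below hold for arbitrary partitions, and all constructions use regular ones.

For one input, we work in the ring $\mathcal R=\mathbb R[h]/(h^{\nu+1})$, normed by the sum of the absolute values of the coefficients. This norm is submultiplicative, and an element is invertible exactly when its constant term is nonzero. Let $F(x),G(x)\in\mathcal R$ be the Taylor polynomials in $h$ of $f(x+h)$ and $g(x,h)$. Accuracy $\varepsilon$ means $\|F(x)-G(x)\|\le\varepsilon$ for all $x$. Primes on $F$ denote derivatives in $x$.

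**Definition 4 (Cost).** An analytic function $\varphi$ on $[a,b]$ is *Riccati* if $\varphi'=\lambda_0+\lambda_1\varphi+\lambda_2\varphi^2$ for real constants $\lambda_i$. Its cost is then $\Lambda(\varphi,\varepsilon)=1$. Otherwise, let $d$ be the smallest multiplicity of a zero of $\varphi'$ in $[a,b]$, with $d=\infty$ if there is none, and put
$$\Lambda(\varphi,\varepsilon)=\begin{cases}\varepsilon^{-1/3}, & \nu+1\le3d,\ (d,\nu)\ne(1,2),\\ \varepsilon^{-1/3}\log(1/\varepsilon), & (d,\nu)=(1,2),\\ \varepsilon^{-\frac12+\frac d{2\nu+2}}, & \nu+1>3d.\end{cases}$$
We call $\varphi$ *exceptional* if $3d<\nu+1<d^2$. This requires $d\ge4$ and $\nu\ge12$.

### 2.1 Design of a one-input DFS

**Step 1.** Choose the centres and the consequents $P_j\in\mathcal R$. For each cell $[\bar x_j,\bar x_{j+1}]$, choose $B_0,B_1\in\mathcal R$ with $B_0(0)B_1(0)>0$.

**Step 2.** On that cell, with $s=(x-\bar x_j)/(\bar x_{j+1}-\bar x_j)$, set
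$$A_{j+1}=\frac{sB_1(0)}{(1-s)B_0(0)+sB_1(0)},\qquad A_j=1-A_{j+1}.$$

**Step 3.** Set $Q_1=1$ and, in $\mathcal R$, set $Q_{j+1}=Q_j\,B_0(0)B_1/(B_1(0)B_0)$.

The partition is regular, and on each cell
$$G(x)=\frac{(1-s)B_0P_j+sB_1P_{j+1}}{(1-s)B_0+sB_1}.\tag{2}$$

Unless stated otherwise, $P_j=F(\bar x_j)$. A *plain cell* has $B_0=B_1=1$. A *three-point cell*, with midpoint $\bar m$, uses the divided differences
$$B_0=f[\bar m+h,\bar x_{j+1}+h],\qquad B_1=f[\bar x_j+h,\bar m+h].$$
This choice is admissible whenever $f$ is strictly monotone on the cell.

## 3. Sufficient number of rules

In this section $U=[a,b]$. We first estimate the error on one cell and then distribute the centres.

**Lemma 1.** *On a cell of small length $\delta$, the error $\|F-G\|$ is:*

1. *$O(\delta^2)$ if the cell is plain;*
2. *$O(\delta^3)$ for a three-point cell outside a fixed neighbourhood of the zeros of $f'$;*
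3. *$O(\delta^3+\delta^{d+2}y^{-\nu-1})$ for a three-point cell at distance $y$ from a zero of $f'$ of multiplicity $d$, provided $C_0\delta\le y\le y_0$. Here $C_0,y_0>0$ are constants.*

*Proof.* Part 1 is the error of linear interpolation.

For a three-point cell, regard (2) as a function $g_*(x,h)$ before truncation in $h$, and let $D=(1-s)B_0+sB_1$. Direct substitution shows that $g_*(x,h)=f(x+h)$ at $x=\bar x_j,\bar m,\bar x_{j+1}$. Let $E_2$ be the second divided difference of $f(\cdot+h)$ at these nodes, and $E_3$ the third with $x$ added. Both $D$ and $Dg_*$ are affine in $x$, and $D$ has slope $-E_2$. Newton's remainder formula and the Leibniz rule for divided differences give
$$f(x+h)-g_*(x,h)=(x-\bar x_j)(x-\bar m)(x-\bar x_{j+1})\left(E_3-\frac{E_2^2}{D}\right).$$
The elements $E_2$, $E_3$ and $D$ are bounded in $\mathcal R$. In part 2, $|D(x,0)|$ is also bounded below, which proves the claim.

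For part 3, translate and reflect so that $f'(x)=\kappa x^d+O(x^{d+1})$, with $\kappa\ne0$, and the cell is $[y,y+\delta]$. Let $\zeta=y+h$ be complex. Then $D$ is an average of $f'$ over the segment $[\zeta,\zeta+\delta]$, and $E_2$ is an average of $f''/2$. Hence, for a large constant $C_1$ and a small constant $\rho_0$,
$$|D|\ge\tfrac12|\kappa||\zeta|^d,\qquad E_2^2/D=O(|\zeta|^{d-2})\qquad(C_1\delta\le|\zeta|\le\rho_0).$$
Take $C_0=2C_1$ and $y_0\le\min(1,\rho_0/2)$. By Cauchy's formula on this annulus, the coefficient of $h^k$ in $E_2^2/D$ is
$$\frac1{2\pi i}\left(\oint_{|\zeta|=\rho_0}-\oint_{|\zeta|=C_1\delta}\right)\frac{E_2^2}{D}\,\frac{d\zeta}{(\zeta-y)^{k+1}}=O(1+\delta^{d-1}y^{-k-1}).$$
Summing over $k\le\nu$ proves part 3. ∎

**Theorem 1.** *For every analytic $f$ on $[a,b]$, $N_\nu(f,\varepsilon)=O(\Lambda(f,\varepsilon))$. The bound is attained with $P_j=F(\bar x_j)$. If $f$ is Riccati, two rules give $G=F$ exactly.*

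*Proof.* The constant case is trivial. A nonconstant Riccati function has no critical point, by uniqueness for its differential equation. Moreover,
$$f(x+h)=\frac{m_{11}(h)f(x)+m_{12}(h)}{m_{21}(h)f(x)+m_{22}(h)},\qquad (m_{ik}(h))=\exp\left(h\begin{pmatrix}\lambda_1&\lambda_0\\-\lambda_2&0\end{pmatrix}\right).$$
Take the centres $a,b$, with $A_2=(f-f(a))/(f(b)-f(a))$ and $A_1=1-A_2$. Let $Q_j=m_{21}f(\bar x_j)+m_{22}$, truncated to degree $\nu$. Since $f=A_1f(a)+A_2f(b)$, equation (1) gives $G=F$.

Now suppose that $f$ is not Riccati. It suffices to reach accuracy $O(\varepsilon)$. Away from the finitely many critical points, use $O(\varepsilon^{-1/3})$ three-point cells of length at most $\varepsilon^{1/3}$.

Consider one side of a critical point of multiplicity $d$, placed at $0$, and put
$$Y_*=\max\{\varepsilon^{1/6},\varepsilon^{d/(2\nu+2)}\}.$$
Cover $[0,Y_*]$ by $O(Y_*\varepsilon^{-1/2})$ plain cells of length at most $\varepsilon^{1/2}$. Cover the rest of $[0,y_0]$ by layers $[Y,2Y]$, where $Y=2^kY_*$. In each layer use three-point cells of length at most
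$$\delta(Y)=\min\{\varepsilon^{1/3},(\varepsilon Y^{\nu+1})^{1/(d+2)}\}.$$
As $\delta(Y)\le\varepsilon^{1/6}Y$, Lemma 1 applies and the error is $O(\varepsilon)$. The number of cells in the layers is
$$O\Big(\varepsilon^{-1/3}+\sum_Y Y(\varepsilon Y^{\nu+1})^{-1/(d+2)}\Big).\tag{3}$$

If $\nu+1>d+2$, the sum is of the order of its first term. That term is at most $Y_*\varepsilon^{-1/2}$, because $Y_*^{\nu+1}\ge\varepsilon^{d/2}$. If $\nu+1\le d+2$, the sum is $O(\varepsilon^{-1/(d+2)})$, with an extra factor $\log(1/\varepsilon)$ in the case of equality. This is $O(\varepsilon^{-1/3})$ unless $(d,\nu)=(1,2)$.

Each critical point therefore costs at most the amount in Definition 4 for its own multiplicity. The smallest multiplicity dominates. ∎

## 4. Necessary number of rules

### 4.1 One input

An optimal system need not interpolate $f$, and its coefficients need not be bounded. The next lemma reduces an arbitrary system to a local normal form. The symbol $[t^m]$ extracts the coefficient of $t^m$.

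**Lemma 2.** *Fix $M\ge3$, $0\le k\le\nu$ and $x_*\in[a,b]$ with $f^{(k+1)}(x_*)\ne0$. Let $J$ be an interval of sufficiently small length $\delta$, in a small fixed neighbourhood of $x_*$. Suppose that $J$ lies in a cell of a DFS with accuracy $\varepsilon$, and that $\delta^4\le\varepsilon\le\delta^2$.*

*Then there are a point $y$ within $O(\delta)$ of $J$, a polynomial $\pi(t)=t+\pi_3t^3+\dots+\pi_Mt^M$ with bounded real coefficients, and a geometric progression $c_m=c_1q^{m-1}$ in $\mathcal R$, such that*
$$c_m=[t^m]\,F(y+\delta\pi(t))+O(\varepsilon),\qquad1\le m\le M.\tag{4}$$

*Proof.* On the cell, $G(x)=\Gamma(t(x))$, where $t(x)=A_{j+1}/(A_j+A_{j+1})$ and
$$\Gamma(t)=\frac{(1-t)Q_jP_j+tQ_{j+1}P_{j+1}}{(1-t)Q_j+tQ_{j+1}}.$$
The denominator has constant term $1$ for every real $t$. So $\Gamma$ is an $\mathcal R$-valued polynomial in $t$ of degree at most $\nu+1$. It is also linear-fractional, so for every real $t_0$,
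$$\Gamma(t_0+t)-\Gamma(t_0)=\frac{Wt}{1-qt}\quad\text{for some }W,q\in\mathcal R.\tag{5}$$

Let $F_k(x)$ and $p(t)$ be the coefficients of $h^k$ in $F(x)$ and $\Gamma(t)$. Near $x_*$, the function $F_k$ has an analytic inverse. Put $\Psi=F\circ F_k^{-1}$, and let $\Psi_3$ be its cubic Taylor polynomial at the midpoint $z_0$ of $F_k(J)$. The interval $F_k(J)$ has length $\asymp\delta$.

For a suitable constant $C$, let $T$ be the set of real $t$ such that $|p(t)-z_0|\le C\delta$ and every coefficient of $\Gamma(t)-\Psi_3(p(t))$ is at most $C\varepsilon$ in modulus. The accuracy assumption and $\delta^4\le\varepsilon$ give $t(J)\subset T$. Thus every point of $F_k(J)$ is within $\varepsilon\le\delta^2$ of $p(T)$. In particular, $p$ is not constant and $T$ is compact.

The set $T$ is defined by boundedly many polynomial inequalities of bounded degree, so it is a union of boundedly many intervals. On one of them, $p$ has oscillation $\asymp\delta$. After an affine change of $t$, which preserves (5), this interval is $[0,1]$.

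Norms on polynomials of bounded degree are equivalent. Hence, on $[0,1]$, all derivatives of $p-z_0$ are $O(\delta)$, and all derivatives of $\Gamma-\Psi_3\circ p$ are $O(\varepsilon)$. The $i$th derivative of $\Psi-\Psi_3$ at $p(t)$ is $O(\delta^{\max(4-i,0)})$. By the chain rule, the derivatives of $(\Psi-\Psi_3)\circ p$ up to order $M$ are therefore $O(\delta^4)$. So the derivatives of $\Gamma$ and $\Psi\circ p$ up to order $M$ agree within $O(\varepsilon)$.

By the mean value theorem, there is $t_0\in[0,1]$ with $|p'(t_0)|\asymp\delta$. Write
$$F_k^{-1}(p(t_0+t))=y+\delta\sigma(t),\qquad\sigma(t)=\sigma_1t+\sigma_2t^2+\cdots.$$
The coefficients $\sigma_1,\dots,\sigma_M$ are bounded, and $|\sigma_1|\asymp1$. Substitute $t\mapsto\alpha t/(1+\beta t)$, with the bounded constants $\alpha=1/\sigma_1$ and $\beta=\sigma_2\alpha^2$. This turns $\sigma$ into $t+O(t^3)$, and we let $\pi$ be its truncation to degree $M$. The substitution preserves the $O(\varepsilon)$ agreement of the first $M$ coefficients. It turns (5) into $\alpha Wt/(1-(\alpha q-\beta)t)$, whose coefficients are again a geometric progression. ∎

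The next lemma is the main step. It excludes long cells near a critical point.

**Lemma 3.** *Let $f'(x)=\kappa x^d+O(x^{d+1})$, with $\kappa\ne0$ and $d\ge1$. Suppose that $[a,b]$ contains a right neighbourhood of $0$ and that $\nu+1\ge3d$. There is $\theta\in(0,1)$ such that no interval $J\subset[Y,2Y]$ of length $\delta$ lies in a cell of a DFS with accuracy $\varepsilon$, whenever*
$$\delta^3\le\varepsilon,\qquad\max\left\{Y,\ \frac\delta Y,\ \frac\varepsilon{\delta^2},\ \frac\varepsilon{\delta Y^d},\ \frac{\varepsilon Y^{\nu+1}}{\delta^{d+2}}\right\}\le\theta.\tag{6}$$

*Proof.* Otherwise there is a sequence of such systems and intervals along which $\delta^3\le\varepsilon$ and all five quantities tend to $0$. Apply Lemma 2 with $x_*=0$, $k=d$ and $M=d+2$. Then $y\asymp Y$. Write $F',F''$ for $F'(y),F''(y)$, and note that $\nu\ge2d$.

*(i) The higher terms of the progression are small.* Since $\delta^3\le\varepsilon$, equation (4) becomes
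$$c_m=\delta\pi_mF'+\tfrac12\delta^2\big([t^m]\pi^2\big)F''+O(\varepsilon),\qquad\pi_1=1,\quad\pi_2=0.$$
We show by induction that $\pi_m=O(\varepsilon/\delta)$ and $c_m=O(\varepsilon)$ for $3\le m\le M$.

Each nonzero term of $[t^m]\pi^2$ contains a factor $\pi_i$ with $3\le i<m$. Hence $c_m=\delta\pi_mF'+O(\varepsilon)$. Both $c_2$ and $c_{m-1}$ are $O(\delta^2)$, so the identity $c_1c_m=c_2c_{m-1}$ gives
$$\delta^2\pi_mF'^2=O(\delta\varepsilon+\delta^4)=O(\delta\varepsilon).$$
The coefficient of $h^{2d}$ in $F'^2$ tends to $\kappa^2\ne0$. This completes the induction.

Put $\eta=\varepsilon/\delta^2$, $w=c_1/\delta$ and $u=c_2/\delta^2$. By (6),
$$w=F'+o(y^d),\qquad u=\tfrac12F''+o(1).$$
In particular, $w$ is invertible. As $c_{j+2}=c_2(c_2/c_1)^j$, we have
$$\delta^ju^{j+1}/w^j=O(\eta),\qquad1\le j\le d.\tag{7}$$

*(ii) Rescaling.* Substitute $h=yz$ and work modulo $z^{\nu+1}$. Coefficientwise,
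$$w(yz)/(\kappa y^d)\to(1+z)^d.$$
Let $\mu$ be the norm of the polynomial $u(yz)$. The coefficient of $h^{d-1}$ in $u$ tends to $d\kappa/2$, so $y^{d-1}=O(\mu)$. The coefficients of $z^k$ in $u(yz)$ are $O(y^d)$ for $k\ge d$. Along a subsequence, therefore, $u(yz)/\mu$ tends to a nonzero polynomial $V$ of degree at most $d-1$.

By (7), the coefficient of $z^k$ in $(u(yz)/\mu)^{j+1}\big/(w(yz)/(\kappa y^d))^j$ is
$$O\big(\eta\,y^{k+dj}\delta^{-j}\mu^{-j-1}\big)=O\big(\eta\,y^{k+j-d+1}\delta^{-j}\big).$$
Let $\gamma=(\nu+1)/d\ge3$. The last quantity in (6) gives $\eta y^{\gamma d}=o(\delta^d)$. Since $\eta\le1$ and $j\le d$,
$$\eta y^{\gamma j}\le(\eta y^{\gamma d})^{j/d}=o(\delta^j).$$
Passing to the limit, we obtain, for $1\le j\le d$,
$$[z^k]\,\frac{V^{j+1}}{(1+z)^{dj}}=0\qquad\text{whenever }(\gamma-1)j+d-1\le k\le\nu.\tag{8}$$

*(iii) A pole survives.* Write $V=(1+z)^{d-r}S$, where $S(-1)\ne0$. Then $1\le r\le d$ and $\deg S\le r-1$. Choose $j=\lfloor d/r\rfloor$ and $\ell=(j+1)r-d$. Then $1\le\ell\le r$ and
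$$\frac{V^{j+1}}{(1+z)^{dj}}=\frac{S^{j+1}}{(1+z)^\ell}.$$

The range in (8) contains $k=\nu-\ell+1,\dots,\nu$ provided that $(\gamma-1)(d-j)\ge\ell-1$. If $r=1$, this holds because $j=d$ and $\ell=1$. If $r\ge2$, then $j\le d/2$, so the left side is at least $d\ge\ell$.

Consequently $S^{j+1}\equiv(1+z)^\ell H$ modulo $z^{\nu+1}$, for a polynomial $H$ of degree at most $\nu-\ell$. Also $\deg S^{j+1}<d+\ell\le2d\le\nu$. Both sides of the congruence have degree at most $\nu$, so they are equal. Setting $z=-1$ contradicts $S(-1)\ne0$. ∎

**Theorem 2.** *Let $f$ be analytic on $[a,b]$. If $f$ is not exceptional, then*
$$N_\nu(f,\varepsilon)\asymp\Lambda(f,\varepsilon).$$
*In particular, if $f'$ has a simple zero in $[a,b]$, then $N_\nu(f,\varepsilon)$ has order $\varepsilon^{-1/3}$ for $\nu=1$, $\varepsilon^{-1/3}\log(1/\varepsilon)$ for $\nu=2$, and $\varepsilon^{-\nu/(2\nu+2)}$ for $\nu\ge3$. Every non-Riccati $f$, exceptional or not, needs at least a constant times $\varepsilon^{-1/3}$ rules.*

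*Proof.* By Theorem 1, only the lower bounds for non-Riccati $f$ remain. An interval that lies in no cell has a centre in its interior, so we count such intervals with disjoint interiors.

*(i) The bound $\varepsilon^{-1/3}$.* We use the classical obstruction to linear-fractional approximation, the Schwarzian derivative
$$\mathcal Sf=f'''/f'-\tfrac32(f''/f')^2.$$
Where $f'\ne0$, write locally $f'=R(f)$. Differentiation gives $(\mathcal Sf)'=R(f)^2R'''(f)$. If this vanished on an interval, $R$ would be quadratic there, and $f$ would be Riccati by analytic continuation. So there is a point $x_*$ at which neither $f'$ nor $(\mathcal Sf)'$ vanishes.

Suppose that an interval near $x_*$, of length $\delta=K\varepsilon^{1/3}$, lies in a cell. For fixed $K$ and small $\varepsilon$, Lemma 2 applies with $k=0$ and $M=3$. It gives, within $O(\varepsilon)$,
$$c_1=\delta F',\qquad c_2=\tfrac12\delta^2F'',\qquad c_3=\delta\pi_3F'+\tfrac16\delta^3F'''.$$
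Insert these in $c_1c_3=c_2^2$ and divide by $\delta^2F'^2$. This yields
$$\pi_3+\tfrac16\delta^2(\mathcal Sf)(y+h)=O(\varepsilon/\delta)\quad\text{in }\mathcal R.$$
Since $\pi_3$ is a real number, the coefficient of $h$ gives $\delta^3=O(\varepsilon)$, with a constant independent of $K$. This is false for large $K$. A fixed neighbourhood of $x_*$ thus contains at least a constant times $\varepsilon^{-1/3}$ centres.

In the remaining cases, translate and reflect so that Lemma 3 applies to a critical point of the smallest multiplicity $d$. Decrease $\theta$, if necessary, so that $[0,2\theta]\subset[a,b]$.

*(ii) The case $(d,\nu)=(1,2)$.* For $\varepsilon^{1/6}\le Y\le\theta$, take $\delta=\varepsilon^{1/3}Y/\theta$. Then (6) holds for small $\varepsilon$. The layer $[Y,2Y]$ therefore contains at least $\lfloor\theta\varepsilon^{-1/3}\rfloor$ centres in its interior. The number of dyadic layers in this range is $\asymp\log(1/\varepsilon)$.

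*(iii) The case $\nu+1>3d$.* As $f$ is not exceptional, $\nu+1\ge d^2$. Take $Y=\varepsilon^{d/(2\nu+2)}$ and $\delta=\varepsilon^{1/2}/\theta$. The last three quantities in (6) are
$$\theta^2,\qquad\theta\,\varepsilon^{\frac12-\frac{d^2}{2\nu+2}}\le\theta,\qquad\theta^{d+2}.$$
The other conditions hold for small $\varepsilon$. Hence $[Y,2Y]$ contains at least $\lfloor Y/\delta\rfloor\asymp\Lambda(f,\varepsilon)$ centres. ∎

### 4.2 Several inputs

**Lemma 4.** *Let $\varphi,\psi$ be analytic on $[a,b]$, with $1,\varphi,\psi$ linearly independent. Suppose that $[a,b]$ is cut into $m$ intervals, on each of which the curve $(\varphi,\psi)$ stays within $O(\varepsilon)$ of a line. Then $m\ge c\,\varepsilon^{-1/2}$ for a constant $c>0$.*

*Proof.* The Wronskian $\varphi'\psi''-\varphi''\psi'$ is bounded away from zero on some fixed interval. On a subinterval of small length $\delta$, the ends and the midpoint give a triangle of area $\asymp\delta^3$ and diameter $O(\delta)$. If this triangle is within $O(\varepsilon)$ of a line, its area is $O(\varepsilon\delta)$. Hence $\delta^2=O(\varepsilon)$. ∎

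**Remark 2.** For one input, both the shapes and the denominators are needed to improve on $\varepsilon^{-1/2}$. With triangular Fsets, Lemma 4 applies to $(x,f)$ unless $f$ is affine. With all $Q_j=1$, it applies to $(f,f')$ unless $f'$ is an affine function of $f$.

A *section* in input $i$ is a function $x_i\mapsto f(x)$ with the other inputs fixed.

**Definition 5 (Separable input).** Input $i$ is *separable* if all its sections lie in the span of $1$ and one function $\varphi_i$. We take $\varphi_i$ to be a nonconstant section if there is one, and $\varphi_i(x_i)=x_i$ otherwise. Put $\Lambda_i=\Lambda(\varphi_i,\varepsilon)$ for a separable input, and $\Lambda_i=\varepsilon^{-1/2}$ for any other input.

Any two nonconstant sections of a separable input are affine functions of each other, so $\Lambda_i$ is well defined.

**Theorem 3.** *Let $f$ be analytic on $U$, and suppose that no $\varphi_i$ is exceptional, which is automatic for $\nu\le11$. Then*
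$$N_\nu(f,\varepsilon)\asymp\prod_{i=1}^n\Lambda_i .$$
*Moreover, every DFS with accuracy $\varepsilon$ has $N_i\ge c\Lambda_i$ for each $i$, where $c>0$ is a constant.*

*Proof.* For the lower bound, fix all inputs but the $i$th and set their disturbances to zero. Sum the numerator and denominator of (1) over the other rule indices, using their normalised firing levels. The result has the form
$$\frac{\sum_jA_{i,j}(x_i)\widetilde H_j(h_i)}{\sum_jA_{i,j}(x_i)\widetilde Q_j(h_i)},\qquad\widetilde Q_j(0)=1.$$
With $\widetilde P_j=\widetilde H_j/\widetilde Q_j$ in $\mathcal R$, this is a one-input DFS with accuracy $\varepsilon$ for the section. It uses the original partition of input $i$.

If input $i$ is separable, Theorem 2 gives $N_i\ge c\Lambda_i$. Otherwise there are two sections $\varphi,\psi$ with $1,\varphi,\psi$ linearly independent. On each cell, their approximations at $h=0$ are affine functions of the same normalised firing level. Lemma 4 then gives $N_i\ge c\varepsilon^{-1/2}$.

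For the upper bound, let $I$ be the set of separable inputs, and let $x'$ collect the others. For $i\in I$, choose points $\xi_i^0,\xi_i^1$ at which $\varphi_i$ differs. Let $L_i^e$, for $e=0,1$, be the affine function of $\varphi_i$ that equals $1$ at $\xi_i^e$ and $0$ at the other point. Interpolating in one input at a time gives
$$f(x)=\sum_{e\in\{0,1\}^I}f(\xi^e,x')\prod_{i\in I}L_i^{e_i}(x_i).$$

For $i\in I$, use the partition and the polynomials $Q_{i,j}$ that Theorem 1 gives for $\varphi_i$. For the other inputs, use uniform triangular partitions of mesh $\asymp\varepsilon^{1/2}$. Give rule $j$ the polynomial $Q_j=\prod_{i\in I}Q_{i,j_i}(h_i)$, and let $P_j$ be the Taylor polynomial of degree $\nu$ of $f$ at its centre.

Up to terms of degree greater than $\nu$ in $h$, the sums in (1) factorise. Each $L_i^{e_i}(x_i+h_i)$ is replaced by its one-input DFS, and each $f(\xi^e,x'+h')$ by its multilinear interpolant in $x'$. Every factor has bounded Taylor coefficients and error $O(\varepsilon)$. The accuracy is thus $O(\varepsilon)$, with $O(\prod_i\Lambda_i)$ rules. ∎

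## 5. Examples

### 5.1 The Mackey–Glass vector field

With $x_1=x(t)$ and $x_2=x(t-\tau)$, the right-hand side of the Mackey–Glass equation is
$$f(x_1,x_2)=\frac{0.2\,x_2}{1+x_2^{10}}-0.1\,x_1.$$
Salgado and Azevedo Perdicoúlis (2022) use the range $[0.40,1.32]$ and three derivatives. Their experiment fits time derivatives from four delayed samples. Here we measure the partial derivatives of $f$ on $[0.40,1.32]^2$, as their approximation theorem does.

Both inputs are separable. The first is affine, so $\Lambda_1=1$. For the second,
$$\frac{d}{dx}\,\frac{x}{1+x^{10}}=\frac{1-9x^{10}}{(1+x^{10})^2}$$
has a simple zero at $9^{-1/10}\approx0.803$. Theorem 3 gives
$$N_1\text{-case: }\varepsilon^{-1/3},\qquad N_2\text{-case: }\varepsilon^{-1/3}\log(1/\varepsilon),\qquad N_3\text{-case: }\varepsilon^{-3/8},$$
as the exact orders of $N_\nu(f,\varepsilon)$ for $\nu=1,2,3$. By Remark 2, applied to a section, triangular Fsets need at least a constant times $\varepsilon^{-1/2}$ rules.

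For comparison, take $\nu=3$ on $[-1,1]$. Then $\tanh x$ needs two rules, $x^3$ and $x^4$ need order $\varepsilon^{-1/3}$, and $x^2$ needs order $\varepsilon^{-3/8}$.

### 5.2 An exceptional function

The exception in Theorem 2 cannot simply be removed. Let $f(x)=x^{10}$ on $[0,1]$ and $\nu=27$. Then $d=9$ and $\Lambda=\varepsilon^{-19/56}$, where $19/56>0.339$. We show that $O(\varepsilon^{-0.335})$ rules suffice, by using the tolerance to move the pole.

Put $\delta=\varepsilon^{29/59}$ and $\rho=\varepsilon^{6/59}$, so that $\delta\rho^5=\delta^7\rho^{-24}=\varepsilon$ and $\delta^3\le\delta^2\rho\le\varepsilon$. For $0\le y\le\rho$, subtract from $F'(y)=10(y+h)^9$ its Taylor polynomial of degree four at $h=-\rho$. The result is
$$w=(h+\rho)^5v(h)=F'(y)+O(\rho^5),$$
where $v=10h^4+\cdots$ and $[h^k]v=O(\rho^{4-k})$. Define
$$q=\frac{9\delta}{2(h+\rho)},\qquad\Gamma(s)=F(y)+\frac{\delta ws}{1-qs},\qquad0\le s\le1.$$

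The coefficients of $s$ and $s^2$ are $\delta F'(y)+O(\delta\rho^5)$ and $\tfrac12\delta^2F''(y)+O(\delta^2\rho)$. Those of $s^3,\dots,s^6$ are polynomials in $h$ of norm $O(\delta^3)$. The remainder $\delta wq^6s^7/(1-qs)$ is holomorphic and $O(\delta^7\rho^3)$ on $|h|\le\rho/2$. By Cauchy's estimates, its norm is $O(\delta^7\rho^{-24})$. Hence $\Gamma(s)=F(y+\delta s)+O(\varepsilon)$.

The function $\Gamma$ has the form (2), with $B_0=1$, $B_1=1-q$ and consequents $\Gamma(0),\Gamma(1)$. Cover $[0,Y_1]$, where $Y_1=\varepsilon^{0.157}\le\rho$, by such cells alternating with plain cells of length $\varepsilon$. On each plain cell, both consequents are within $O(\varepsilon)$ of $F$. This takes $O(Y_1/\delta)$ cells.

Beyond $Y_1$, use the layers of Theorem 1. By (3), they take $O(\varepsilon^{-1/3}+Y_1(\varepsilon Y_1^{28})^{-1/11})$ cells. Both counts are $O(\varepsilon^{-0.335})$.

## 6. Conclusions and future work

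For analytic targets and up to eleven derivatives, the order of the smallest DFS is now known in every dimension. For more derivatives it is known outside the exceptional range. With one input, the denominators and the membership shapes together always improve on the order $\varepsilon^{-1/2}$. A single non-degenerate turning point limits that improvement, and the exponent returns to $1/2$ as $\nu$ grows. An input that is not separable gains nothing.

The exact order in the range $3d<\nu+1<d^2$ remains open. There it lies between $\varepsilon^{-1/3}$ and $\Lambda$, and Section 5.2 shows that it can be smaller than $\Lambda$. Partitions in which more than two Fsets overlap, and consequents that depend on $x$, are not covered by the lower bounds and would need a separate analysis.

## References

Bauer, P., Klement, E.P., Leikermoser, A., and Moser, B. (1995). Modeling of control functions by fuzzy controllers. In *Theoretical Aspects of Fuzzy Control*. Wiley.

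Hallik, H. and Oja, P. (2015). Convergence of comonotone histopolating splines. *Mathematical Modelling and Analysis*, 20(1), 124–138.

Ideon, E. and Oja, P. (2010). Linear/linear rational spline interpolation. *Mathematical Modelling and Analysis*, 15(4), 447–455.

Kreinovich, V., Nguyen, H.T., and Yam, Y. (2000). Fuzzy systems are universal approximators for a smooth function and its derivatives. *International Journal of Intelligent Systems*, 15(6), 565–574.

Oja, P. (1997). Low degree rational spline interpolation. *BIT*, 37(4), 901–909.

Salgado, P.A. and Azevedo Perdicoúlis, T-P. (2022). A fuzzy derivative model approach to time-series prediction. arXiv:2206.13379.

Sun, F., Yang, J., Luo, M., and Liu, H. (2011). Optimal necessary conditions for general SISO Mamdani fuzzy systems as function approximators within a given accuracy. In *Proceedings of the IEEE International Conference on Fuzzy Systems*.

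Ying, H. and Chen, G. (1997). Necessary conditions for some typical fuzzy systems as universal approximators. *Automatica*, 33(7), 1333–1338.

Zeng, X.J. and Singh, M.G. (1996). Approximation accuracy analysis of fuzzy systems as function approximators. *IEEE Transactions on Fuzzy Systems*, 4(1), 44–63.
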